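# Biased Derivative Information Can Be Made Exact at a Polylogarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased $p$th-order oracle reports the value and first $p$ derivatives of a smooth, non-convex function $F$, each with error at most $B$. The errors at different points and orders are unrelated, so the reports need not be the derivatives of any function. We ask whether they can be repaired, one query at a time, into the exact derivatives of a single smooth function close to $F$.

We show that they can, for every $p$ and with no dependence on the dimension. Over $N$ queries, the bias and the smoothness constant grow by factors polylogarithmic in $N$ and $1/B$. Every deterministic method for exact derivatives can therefore be run unchanged on biased ones. For $p=1$, the bias grows by $O(\log(1/B))$ regardless of $N$.

We also prove three lower bounds. In high dimension, a loss of $\Omega(\log(1/B)/\log\log(1/B))$ is unavoidable at every order. The oracle complexity of our general repair is optimal up to logarithmic factors. Finally, an efficient repair that does not remember earlier queries must lose a power of the dimension.

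## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz $p$th derivative. When its derivatives are available exactly, the complexity of finding stationary points and approximate local minima is well understood [8, 9, 21].

When the derivatives are inexact, methods have mostly been analyzed one at a time. Examples include gradient descent [2], trust-region methods [5] and negative curvature methods [20, 24]; see [6] for a survey. Shyam and Bullins [22] introduced a model covering all orders. Apart from zero-mean noise, their oracle returns
$$\tilde\nabla^kF(x)=\nabla^kF(x)+b_k(x),\qquad \|b_k(x)\|\le B_k .$$
They study the complexity of making the gradient $O(\epsilon+B)$, where $B=\max_kB_k$.

One case of this model needs no new theory. If $b_k=\nabla^kE$ for a single small smooth function $E$, then the oracle is exact for $F+E$. In general, however, the $b_k$ are arbitrary. The reported gradient may be discontinuous, circulate around loops, and contradict the reported Hessian. This suggests the following question.

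> *How much worse is a biased oracle than an exact oracle for a nearby function?*

We study it through *repairs*. A repair sits between an algorithm and the biased oracle. It must answer each query at once, and all its answers must be exact for one smooth function close to $F$. The difficulty is that answers cannot be withdrawn, so each small error constrains all later answers.

### 1.1 Our Main Contributions

Write $\Gamma=L/B$. The *loss* of a repair is the factor by which it enlarges $B$.

**Lower Bounds.** Every repair that makes fewer than $2^{d-1}$ oracle calls has loss $\Omega(\log\Gamma/\log\log\Gamma)$ (Theorem 1). Loss $K$ requires about $\Gamma/K^2$ calls per query in the worst case (Theorem 2). A repair with no memory and polynomially many calls has loss $\tilde\Omega(d^{1/4})$ (Theorem 3).

**Higher-Order Repair.** For every $p$, we give an explicit repair for $N$ queries with loss $O(\log^{2p}N\cdot\log\Gamma)$ (Theorem 4). It makes $O(\Gamma)$ calls per query on average, and far fewer when consecutive queries are close. A variant without memory has loss $d^{O(p)}\log\Gamma$ (Theorem 5).

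**First-Order Repair.** For $p=1$, we obtain loss $O(\log\Gamma)$ and smoothness $O(L)$, independently of both $N$ and $d$ (Theorem 6). This is optimal up to a factor $\log\log\Gamma$.

**Transfer of Guarantees.** Deterministic guarantees for exact oracles carry over to biased ones, with the same number of adaptive rounds (Corollary 1). For example, approximate local minima with gradient and curvature tolerance $\tilde O(B)$ can be found deterministically (Corollary 2).

### 1.2 Additional Related Works

**Transfer Theorems.** The closest work is by Kerger, Molinaro, Jiang and Basu [14], who introduced this form of black-box conversion for convex objectives and first-order oracles. Their error bound grows linearly with the number of queries, and their smoothness bound depends on the dimension. They preserve convexity and make no additional calls, whereas we give up both properties. Error accumulation is also central to [11]. We know of no earlier conversion for smooth non-convex objectives or for higher-order oracles.

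**Extension and Reconstruction.** Whitney's theorem [23] and its algorithmic versions [13] fit a smooth function to data given in advance, with constants that depend on the dimension. Online and memoryless correction of data are studied in property reconstruction [1, 4]. Lower bounds for smoothing nonsmooth functions appear in [15, 16].

**Techniques.** Our weights are a smooth, online relative of the gentle partitions of unity of Lee and Naor [18]. We also use greedy spanners [3], shifted grids [10], and Bernard's form [7] of Lasry–Lions regularization [17]. Keeping nearby values consistent from noisy differences resembles gradient clock synchronization. The induction over scales in Theorem 1 follows the pattern of Fan and Lynch [12], and the logarithm in Theorem 6 parallels the bound in [19].

### 1.3 Paper Organization

Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, with proof sketches. Full proofs are in Appendices A–C.

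**Notation.** Norms are Euclidean for vectors and multilinear operator norms for tensors. The order $p\ge1$ is fixed. The constants $c,C>0$, and those hidden in $O$ and $\Omega$, depend only on $p$. We write $T_xF$ for the degree-$p$ Taylor polynomial of $F$ at $x$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## 2 Setup and Background

### 2.1 Function Class

Let $\mathcal F_p(L)$ be the set of $F\in C^p(\mathbb R^d)$ whose $p$th derivative is $L$-Lipschitz. The class $\mathcal F_p(\Delta,L_{1:p})$ of [22] requires that $\nabla^kF$ be $L_k$-Lipschitz for $1\le k\le p$ and that $F(0)-\inf F\le\Delta$.

### 2.2 Oracles

A biased oracle for $F$ assigns to each point $x$ a polynomial $P_x$ of degree at most $p$ such that
$$\|\nabla^kP_x(x)-\nabla^kF(x)\|\le B,\qquad 0\le k\le p.\tag{1}$$
This is the oracle of [22] without noise, and with the bias of the value bounded as well. Unequal bounds $B_k\le\beta R^{p-k}$ reduce to (1) by passing to $x\mapsto F(Rx)$.

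Theorems 4 and 6 use (1) only at the points called. They therefore also apply to noisy oracles, with $2B$ in place of $B$, on the event that minibatching reduces the noise below $B$ at every call.

We assume $\Gamma=L/B\ge4$ and set
$$J=\lceil\log_2\Gamma\rceil,\qquad r_j=2^{-j},\qquad\text{so that}\quad r_J\le B/L<2r_J .$$

### 2.3 Repairs

We call the points submitted to a repair *queries*, and its own uses of the oracle *calls*.

**Definition 1.** A *repair* with horizon $N$ is a deterministic procedure that knows $L$, $B$ and $N$. It receives queries $x_1,\dots,x_n$, with $n\le N$, one at a time. After receiving $x_t$, it makes finitely many calls and returns a polynomial $\hat P_t$.

It has *loss* $K\ge1$ and *smoothness* $\hat L$ if the following holds for every $F\in\mathcal F_p(L)$, every biased oracle for $F$, and every query sequence. There is $\hat F\in\mathcal F_p(\hat L)$ with
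$$\hat P_t=T_{x_t}\hat F\quad(1\le t\le n),\qquad \sup_{x\in\mathbb R^d}\|\nabla^k\hat F(x)-\nabla^kF(x)\|\le KB\quad(0\le k\le p).$$

It is *stateless* if its calls and its answer for $x_t$ depend only on $x_t$ and on the results of those calls.

We require $\hat F$ to be close to $F$ everywhere. Global properties, such as a bound on suboptimality, then pass from $F$ to $\hat F$.

## 3 Lower Bounds

None of the lower bounds restricts $\hat L$. The first shows that no efficient repair has constant loss, even though a perfect set of answers, those of $F$ itself, always exists.

**Theorem 1.** Let $\Gamma\ge C$ and $N\ge C\log^2\Gamma$. Every repair with horizon $N$ that always makes fewer than $2^{d-1}$ calls in total has loss
$$K=\Omega\left(\frac{\log\Gamma}{\log\log\Gamma}\right).$$

The second shows that calls away from the queries are necessary.

**Theorem 2.** In every dimension, a repair with horizon $N\ge2$ and loss $K$ makes at least
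$$\lfloor N/2\rfloor\left(c\,\Gamma/K^2-1\right)$$
calls on some input. In particular, $O(1)$ calls per query force $K=\Omega(\sqrt\Gamma)$.

The third shows that a dimension-free repair needs memory.

**Theorem 3.** A stateless repair with horizon at least $2$ that makes at most $Q\ge2$ calls per query has loss
$$K=\Omega\left(\Big(\frac{d}{\log(dQ)}\Big)^{1/4}\right).$$

*Proof Sketch.* For Theorem 1, we track two queries between which the error in the $(p-1)$st derivative has a large slope. We shift the segment joining them slightly, to a place where no call has been made, and query along it. Some short piece inherits nearly the whole slope. Once the repair has answered, we hide a bump of $F$ under this piece, which raises the slope by $\Omega(B)$. Each call has to conceal at most one bump, so the step can be repeated at smaller scales.

Theorem 2 hides a large $p$th derivative between the calls. For Theorem 3, we find two nearby queries whose relevant calls lie on opposite sides of their bisector. We then bias the two sides differently. See Appendix A. ∎

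## 4 Upper Bounds

### 4.1 Higher-Order Repair

For a query sequence, let $\ell=\sum_{t<n}\min\{1,\|x_{t+1}-x_t\|\}$.

**Theorem 4.** For every $p\ge1$ and $N\ge3$, Algorithm 1 is a repair with horizon $N$ and
$$K=O(\log^{2p}N\cdot\log\Gamma),\qquad \hat L=O(L\log^{2p}N).$$
For $k<p$, the error in the $k$th derivative is $O(B\log^{2p}N)$. On $n$ queries, the number of calls is
$$O\big(\min\{\,n\Gamma,\ \ n+\Gamma+\ell\,\Gamma\log\Gamma\,\}\big).$$

The construction uses a partition of unity $(w_{j,a})_a$ at each scale $r_j$, indexed by *anchor* points $a$. In Algorithm 1 the anchors are the queries, listed with multiplicity. With $\Theta(s)=1-\chi(2s)$, we set
$$h_{j,t}(x)=\exp\Big(2-\sqrt{1+\|x-x_t\|^2/r_j^2}\Big),\qquad w_{j,x_t}=\Theta\Big(\sum_{s\le t}h_{j,s}\Big)-\Theta\Big(\sum_{s<t}h_{j,s}\Big).\tag{2}$$
Earlier anchors have priority, so a new anchor never changes the weights near an old query.

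For anchors $a$ and $b$, we form a polynomial $D_{ab}$ that estimates $T_bF-T_aF$. For nearby anchors, it is obtained by integrating the reported $p$th derivative along a path. The answers are Taylor polynomials of
$$\sum_a w_{0,a}P_a+\sum_{j=1}^J\sum_{a,b}w_{j-1,a}\,w_{j,b}\,D_{ab}.\tag{3}$$

> **Algorithm 1: Higher-Order Online Repair.** On query $x_t$:
>
> 1. Call the oracle at $x_t$, and insert $x_t$ into the network of Lemma 5.
> 2. Call the oracle along each new edge, at spacing at most $r_J$.
> 3. For each $s\le t$, fix $D_{x_sx_t}=-D_{x_tx_s}$ permanently by Lemma 2. Use the network path if $\|x_s-x_t\|<1$, and $P_{x_t}-P_{x_s}$ otherwise.
> 4. Return the Taylor polynomial at $x_t$ of (3), with anchors $x_1,\dots,x_t$ and weights (2).

Placing the anchors on fixed grids removes the need for memory.

**Theorem 5.** For every $p\ge1$, there is a stateless repair with loss $O(d^{3p+3}\log\Gamma)$ and smoothness $O(d^{3p+3}L)$. It makes $O(d^5\Gamma)$ calls per query. Its function $\hat F$ depends only on the oracle.

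*Proof Sketch.* If $P_a$ and $D_{ab}$ were exact, (3) would telescope to $\sum_bw_{J,b}T_bF$, which is very close to $F$. The actual error is a sum over scales. The term at scale $r_j$ has $k$th derivative of order $Br_j^{p-k}$, up to factors coming from the weights and paths. These terms sum geometrically for $k<p$, and to $BJ$ for $k=p$. No estimate is built from an earlier answer, so errors do not compound over time. See Appendix B. ∎

### 4.2 First-Order Repair

For $p=1$, we replace weighted averages by projections onto intervals. This removes all dependence on the horizon.

**Theorem 6.** For $p=1$ and every horizon, Algorithm 2 is a repair with
$$K=O(\log\Gamma),\qquad\hat L=O(L).$$
Moreover, $\sup|\hat F-F|=O(B)$. On $n$ queries it makes $O(n^2\Gamma)$ calls.

Let $M=10^6L$ and $R=10BJ/L$. Define
$$\mathcal EG=\operatorname{conv}\big(G+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2,$$
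where $\operatorname{conv}$ denotes the supremum of the affine minorants.

> **Algorithm 2: First-Order Online Repair.** On query $x_t$:
>
> 1. Let $f_t^0$ and $g_t$ be the reported value and gradient at $x_t$.
> 2. For each $s<t$, compute an estimate $\delta_{st}$ of $F(x_t)-F(x_s)$. If $\|x_t-x_s\|\ge1$, subtract the reported values. Otherwise, integrate reported gradients along the segment, at spacing at most $r_J$.
> 3. For $j=1,\dots,J$: start from $f_t^{j-1}$. For $s=t-1,\dots,1$ in turn, project onto the interval with center $f_s^{j-1}+\delta_{st}$ and half-width $10Bj\|x_t-x_s\|$. Call the result $f_t^j$.
> 4. For $\|x-x_t\|\le R$, let $G(x)=f_s^J+\langle g_s,x-x_s\rangle$, where $s$ is the first index with $\|x-x_s\|\le R$.
> 5. Return the value and gradient at $x_t$ of $\mathcal E(-\mathcal E(-G))$, evaluated by the local formula of Lemma 7.

*Proof Sketch.* After pass $j$ of step 3, the errors in the values are within $Br_j$ of a $10Bj$-Lipschitz function. Each pass thus halves the inconsistency, at an additive cost of $10B$ in slope. After $J$ passes, the remaining inconsistency is $O(B^2/L)$. Step 5 smooths it out, using only a ball on which $G$ will never change. See Appendix C. ∎

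The table compares our bounds on the loss, for repairs with polynomially many calls in high dimension.

| Repair | Lower bound | Upper bound |
|---|---|---|
| $p=1$ | $\log\Gamma/\log\log\Gamma$ | $\log\Gamma$ |
| $p\ge2$ | $\log\Gamma/\log\log\Gamma$ | $\log^{2p}N\cdot\log\Gamma$ |
| Stateless, any $p$ | $(d/\log(dQ))^{1/4}$ | $d^{3p+3}\log\Gamma$ |

### 4.3 Transfer of Guarantees

**Corollary 1.** Let $\mathcal A$ be a deterministic algorithm that makes at most $N$ queries to an exact $p$th-order oracle. Run it on a biased oracle for $F\in\mathcal F_p(\Delta,L_{1:p})$ through any of the repairs above, with $L=L_p$. The run is identical to the run of $\mathcal A$ on the exact oracle of some
$$\hat F\in\mathcal F_p\big(\Delta+2KB,\ (L_1+KB,\dots,L_{p-1}+KB,\hat L)\big).$$
The derivatives of $\hat F$ of orders $0,\dots,p$ are everywhere within $KB$ of those of $F$. The number of adaptive rounds is unchanged. With the repair of Theorem 5, $\mathcal A$ may be randomized, and $\hat F$ is independent of its random bits.

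*Proof.* Take $\hat F$ from Definition 1. By induction on $t$, the two runs have the same queries and answers. In all three repairs, the locations of the calls depend only on the queries. A batch of queries is therefore served by one batch of calls. The last claim is part of Theorem 5. ∎

**Corollary 2.** Let $F\in\mathcal F_2(1,(1,1))$ and $B\le c$. A deterministic algorithm making $\tilde O(B^{-3})$ calls finds $x$ with
$$\|\nabla F(x)\|\le CB\log^5(1/B),\qquad\nabla^2F(x)\succeq-CB\log^5(1/B)\,I .$$

*Proof.* Use Theorem 4 with $N=\lceil B^{-4}\rceil$, so that $K=O(\log^5(1/B))$ and $KB\le1$. Let $\hat L=O(\log^4(1/B))$ bound both Lipschitz constants of $\hat F$. Start at $0$ and take steps of length $B/\hat L$ as follows.

- If $\|\nabla\hat F\|>B$, step along $-\nabla\hat F$.
- Otherwise, if $\lambda_{\min}(\nabla^2\hat F)<-B$, step along a corresponding eigenvector, signed to have nonpositive inner product with $\nabla\hat F$.
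- Otherwise, stop.

By Taylor's theorem, each step lowers $\hat F$ by at least $B^3/(3\hat L^2)$. Since $\hat F(0)-\inf\hat F\le3$, the method stops after $n\le9\hat L^2B^{-3}+1<N$ queries. The final point meets both tolerances for $F$ at level $(K+1)B$. As $\ell\le nB$, the number of calls is $O(\Gamma+n\log\Gamma)$. ∎

The deterministic analyses that we know of require much more accurate information for curvature tolerance $\gamma$: gradient error $O(\gamma^2)$, or value error $O(\gamma^3)$ [5, 24]. Li and Wright [20] remove this requirement, with no logarithmic loss, by choosing the sign of the step at random. Corollary 2 removes it for the textbook deterministic method.

## 5 Conclusion

For deterministic algorithms with polynomially many queries, arbitrary bias can be converted into a smooth perturbation of the objective. A polylogarithmic loss is necessary and sufficient. Without memory, the loss is polynomial in the dimension.

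Several gaps remain. For $p=1$, our bounds differ by a factor $\log\log\Gamma$, and we bound only the calls of Algorithm 2, not its running time. For $p\ge2$, we do not know whether the loss must depend on $N$. The exponent of $d$ for stateless repairs is open. So is the existence of a dimension-free transfer theorem for randomized algorithms, which Theorem 3 does not exclude.

## A Theorems 1, 2 and 3 Proofs

### A.1 Preliminaries

Fix a unit vector $v$, and write $\partial_v$ for the derivative along it. A finite list of oracle answers, one for each point called, is *legal* for $F$ if each answer satisfies (1). Such a list extends to a biased oracle for $F$ by answering exactly at all other points.

**Lemma 1.** Suppose that a repair with loss $K$ has received answers that are legal for $F\in\mathcal F_p(L)$. For $0\le k<p$, the map $x_t\mapsto\partial_v^k(\hat P_t-F)(x_t)$ is $KB$-Lipschitz on the queries and is bounded by $KB$.

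*Proof.* It is the restriction of $\partial_v^k(\hat F-F)$. ∎

Let $u_F$ denote this map for $k=p-1$. The *$F$-slope* of a pair of queries $(y,y+\lambda v)$ is
$$\frac{u_F(y+\lambda v)-u_F(y)}{\lambda}.$$
By Lemma 1, it lies in $[-KB,KB]$ whenever the answers are legal for $F$.

### A.2 Theorem 1 Proof

We may assume $K\le\log\Gamma$. Let
$$\psi(x)=\frac{\langle v,x\rangle^p}{p!}\,\chi(\|x\|^2/2).$$
This function vanishes for $\|x\|\ge2$, and $\partial_v^{p-1}\psi(x)=\langle v,x\rangle$ for $\|x\|\le1$. Choose $c_0\in(0,1]$, depending only on $p$, such that $c_0\|\nabla^k\psi\|\le1$ for $0\le k\le p+1$. Set
$$m=\lceil24K/c_0\rceil,\qquad\lambda_j=m^{-j},\qquad h=\lfloor\log(\Gamma/2)/\log m\rfloor .$$

**The adversary.** A repeated call always receives its earlier answer. In round $0$, we set $F_0=0$ and $y_0=0$, submit $0$ and $v$, and answer all calls with zero. Round $j=1,\dots,h$ has three steps.

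1. Choose $z\perp v$ with $\|z\|\le6\lambda_j$ such that the line $y_{j-1}+z+\mathbb Rv$ is at distance at least $3\lambda_j$ from every earlier call. Such a $z$ exists because, by volume, fewer than $2^{d-1}$ balls of half the radius cannot cover a ball in $v^\perp$.
2. Submit $y_{j-1}+z+i\lambda_jv$ for $i=0,\dots,m$. Answer new calls exactly for $F_{j-1}$.
3. Among consecutive pairs of these queries, let $(y_j,y_j+\lambda_jv)$ have the largest $F_{j-1}$-slope. Set
$$F_j(x)=F_{j-1}(x)-c_0B\lambda_j^p\,\psi\big((x-y_j)/\lambda_j\big).$$

The number of queries is $2+h(m+1)\le C\log^2\Gamma$.

**Legality.** We have $\|\nabla^{p+1}F_j\|\le B\sum_{i\le j}m^i\le2Bm^h\le L$, so $F_j\in\mathcal F_p(L)$.

Consider a point first called in round $i$. Its answer accounts for all bumps added before round $i$. By step 1, it lies outside the supports of all bumps added after round $i$. Its error therefore comes from bump $i$ alone, whose $k$th derivative is at most $B\lambda_i^{p-k}\le B$ for $k\le p$. Hence the answers through round $j$ are legal for both $F_{j-1}$ and $F_j$.

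**Growth of the slope.** Let $s_j$ be the $F_j$-slope of $(y_j,y_j+\lambda_jv)$. By Lemma 1, shifting the pair of round $j-1$ by $z$ changes its $F_{j-1}$-slope by at most
$$\frac{2KB\|z\|}{\lambda_{j-1}}\le\frac{12KB}{m}\le\frac{c_0B}{2}.$$
The slope of the shifted pair is the average of the $m$ consecutive slopes. The pair chosen in step 3 thus has $F_{j-1}$-slope at least $s_{j-1}-c_0B/2$. Passing to $F_j$ adds exactly $c_0B$. It follows that
$$KB\ge s_h\ge s_0+hc_0B/2\ge-KB+hc_0B/2 .$$
Therefore $K\ge c_0h/4$. Since $m=O(\log\Gamma)$, we have $h=\Omega(\log\Gamma/\log\log\Gamma)$. ∎

### A.3 Theorem 2 Proof

Let $\lambda=c_1/K$ for a small constant $c_1\in(0,1)$. Submit the pairs $(3iv,(3i+\lambda)v)$ for $0\le i<\lfloor N/2\rfloor$, and answer every call with zero. Suppose that $Q$ calls are made. Then some slab $\{3i\le\langle v,x\rangle\le3i+2\}$ contains $q\le Q/\lfloor N/2\rfloor$ of them. Translate so that $i=0$.

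Assume for contradiction that $q+1\le\lambda\Gamma/(16K)$. Let $A$ consist of $0$, $\lambda$ and those coordinates $\langle v,x\rangle$ of calls that lie in $[0,\lambda]$. Define
$$\omega(s)=\min\{4KB,\ L\operatorname{dist}(s,A)\}\quad\text{on }[0,\lambda],$$
and $\omega=0$ elsewhere. The set $A$ cuts $[0,\lambda]$ into at most $q+1$ intervals. In each of them, $\omega<4KB$ on a set of length at most $8K/\Gamma$. Hence
$$2KB\lambda\le\int\omega\le4KB\lambda=4c_1B .$$

Let $V$ vanish on $(-\infty,0]$ and satisfy $V^{(p)}=\omega$. Put $F(x)=(V\chi)(\langle v,x\rangle)$.

On $[0,2]$, the derivatives of $V$ of order below $p$ are at most $Cc_1B$. On $[\lambda,2]$, $V$ is a polynomial of degree below $p$. For small $c_1$, the derivatives of $V\chi$ of order below $p$ are therefore at most $B$ everywhere. Those of orders $p$ and $p+1$ are at most $B$ outside $[0,\lambda]$. On $[0,\lambda]$, the $p$th derivative is $\omega$, which is $L$-Lipschitz and vanishes on $A$.

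Thus $\pm F\in\mathcal F_p(L)$, and the zero answers are legal for both functions. The $F$-slope and the $(-F)$-slope of $(0,\lambda v)$ differ by $2\lambda^{-1}\int\omega\ge4KB$. This contradicts Lemma 1. Hence $q+1>c_1\Gamma/(16K^2)$. ∎

### A.4 Theorem 3 Proof

For a small constant $c_2\le1/2$, put $m=\lceil4K/c_2\rceil$ and $\delta=c_2/(8K)$. For $x\in\mathbb R^d$ and $s\in\{0,\dots,m\}$, let
$$G_{x,s}(w)=c_2Bs\,\chi\big(2\|w-x\|^2/m^2\big).$$
This function vanishes for $\|w-x\|\ge m$. We choose $c_2$ so that its derivatives of orders $1,\dots,p+1$ are at most $B/2$.

Let $O_{x,s}$ report the value of $G_{x,s}$ together with zero derivatives. It is a biased oracle for $G_{x,s}$. Let $f(x,s)$ be the value that the repair returns on query $x$ with this oracle. Then
$$|f(x,s)-c_2Bs|\le KB.\tag{4}$$
Let $A(x)$ be the set of points within distance $m+1$ of $x$ that are called in these $m+1$ runs. It has at most $(m+1)Q$ elements.

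Call a pair $x,y$ with $\|x-y\|=\delta$ *split* if every point of $A(x)$ is strictly closer to $x$ than to $y$, and every point of $A(y)$ is strictly closer to $y$ than to $x$.

**No pair is split.** Suppose that $x,y$ is split, and let $|s-s'|\le1$. Consider the oracle that uses $O_{x,s}$ at points strictly closer to $x$, and $O_{y,s'}$ elsewhere. It is a biased oracle for $G_{x,s}$, because
$$|G_{x,s}-G_{y,s'}|\le c_2B+B\delta/2\le B.$$

On query $x$, this oracle reproduces the run with $O_{x,s}$. Indeed, calls in $A(x)$ receive the same answers, and at all other calls both $O_{x,s}$ and $O_{y,s'}$ report zero. In the same way, on query $y$ it reproduces the run with $O_{y,s'}$. Lemma 1 now gives
$$|f(x,s)-f(y,s')|\le KB\delta+B\delta/2\le2KB\delta=c_2B/4 .$$
Apply this along the sequence $f(x,0),f(y,1),f(x,2),\dots$ up to index $m$. The total change is at most $c_2Bm/4$. By (4), it is at least $c_2Bm-2KB\ge c_2Bm/2$, a contradiction.

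**Finding a split pair.** Draw $x$ uniformly from a large box in the lattice $(\delta/\sqrt d)\mathbb Z^d$. Let $y=x+(\delta/\sqrt d)\xi$, where $\xi$ is uniform in $\{\pm1\}^d$ and independent of $x$.

A point $a\in A(x)$ fails to be strictly closer to $x$ exactly when $\langle y-x,a-x\rangle\ge\delta^2/2$. By Hoeffding's inequality and a union bound, some point of $A(x)$ fails with probability at most
$$\theta=(m+1)Q\exp\Big(-\frac{d\delta^2}{8(m+1)^2}\Big).$$
For a large enough box, the laws of $(x,y)$ and $(y,x)$ are within $1/4$ in total variation. The pair is then split with probability at least $3/4-2\theta$.

Since no pair is split, $\theta\ge3/8$. This gives $d\le CK^4\log(CKQ)$. If $K\le d$, the theorem follows, and if $K>d$ it holds trivially. ∎

## B Theorems 4 and 5 Proofs

We abbreviate $T_a=T_aF$. Lemma 3 reduces both theorems to two conditions, with parameters $S,\Lambda\ge1$:
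$$\|\nabla^k(D_{ab}-T_b+T_a)(x)\|\le CBS^p\big(\|x-a\|+\|x-b\|\big)^{p-k},\qquad0\le k\le p,\tag{5}$$
$$\sum_a\|\nabla^kw_{j,a}(x)\|\,\|x-a\|^i\le C\Lambda^ir_j^{\,i-k},\qquad0\le i,k\le p+1.\tag{6}$$

**Lemma 2.** Let $\pi$ be a polygonal path from $a$ to $b$, of length $|\pi|\le S\|a-b\|$. Suppose that the oracle has been called at a finite set of points within distance $r_J$ of every point of $\pi$. From these answers one can form a polynomial $D_{ab}$ of degree at most $p$ that satisfies (5). If $\|a-b\|\ge1$, then $D_{ab}=P_b-P_a$ also satisfies (5).

*Proof.* For $y\in\pi$, let $H(y)$ be the $p$th derivative reported at the nearest point of the set, with ties broken by a fixed rule. Then $\|H(y)-\nabla^pF(y)\|\le B+Lr_J\le2B$.

Differentiate $\sum_{i<p}\frac1{i!}\nabla^iF(y)[x-y]^i$ with respect to $y$. All terms but one cancel, and integrating along $\pi$ gives
$$(T_b-T_a)(x)=\int_\pi\frac{\nabla^pF(y)[dy,(x-y)^{p-1}]}{(p-1)!}+\frac{\nabla^pF(b)[x-b]^p-\nabla^pF(a)[x-a]^p}{p!}.$$
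Define $D_{ab}$ by the right side, with $H$ in place of $\nabla^pF$. The $k$th derivative of the error is at most $CB(\|x-a\|+|\pi|)^{p-k}$. Since $|\pi|\le S(\|x-a\|+\|x-b\|)$, this proves (5).

For the last claim, (1) gives
$$\|\nabla^k(P_a-T_a)(x)\|\le CB(1+\|x-a\|)^{p-k},\qquad 0\le k\le p,\tag{7}$$
and likewise for $b$. It remains to note that $1\le\|x-a\|+\|x-b\|$. ∎

**Lemma 3.** Let $(w_{j,a})_a$, for $0\le j\le J$, be locally finite families of smooth functions satisfying (6). Let the $D_{ab}$ be polynomials of degree at most $p$ satisfying (5). Put $W=S^p\Lambda^p+\Lambda^{p+1}$. There is $\hat F\in\mathcal F_p(CWL)$ such that, everywhere,
$$\|\nabla^k(\hat F-F)\|\le CWB\quad(k<p),\qquad\|\nabla^p(\hat F-F)\|\le CWBJ.$$
Moreover, $\hat F$ equals (3) wherever $\sum_aw_{j,a}=1$ for all $j$.

*Proof.* Define $\hat F=F+E_0+\dots+E_{J+1}$, where
$$E_0=\sum_aw_{0,a}(P_a-T_a),\qquad E_{J+1}=\sum_bw_{J,b}(T_b-F),$$
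$$E_j=\sum_{a,b}w_{j-1,a}w_{j,b}(D_{ab}-T_b+T_a),\qquad1\le j\le J .$$

Put $U_j=\sum_aw_{j,a}T_a$. Where the weights sum to one, $\hat F$ exceeds (3) by
$$F-U_0-\sum_{j=1}^J(U_j-U_{j-1})+(U_J-F)=0 .$$

We now bound the derivatives of order $k\le p+1$ by the product rule. From (6) and (7), $\|\nabla^kE_0\|\le CB\Lambda^p$.

In $E_j$, suppose that $k_1$ and $k_2$ derivatives fall on the two weights, and $i\le p$ on the polynomial. By (5), this contribution is at most
$$CBS^p\sum_{a,b}\|\nabla^{k_1}w_{j-1,a}\|\,\|\nabla^{k_2}w_{j,b}\|\,\big(\|x-a\|^{p-i}+\|x-b\|^{p-i}\big).$$
By (6), we obtain $\|\nabla^kE_j\|\le CBS^p\Lambda^pr_j^{p-k}$.

Taylor's theorem gives $\|\nabla^i(T_b-F)(x)\|\le L\|x-b\|^{p+1-i}$. This holds everywhere for $i\le p$, and almost everywhere for $i=p+1$. Hence
$$\|\nabla^kE_{J+1}\|\le CL\Lambda^{p+1}r_J^{p+1-k}\le CB\Lambda^{p+1}r_J^{p-k}.$$

Altogether, $\|\nabla^k(\hat F-F)\|\le CWB\sum_{j=0}^Jr_j^{p-k}$. The sum is at most $2$ for $k<p$, equals $J+1$ for $k=p$, and is at most $4\Gamma$ for $k=p+1$. Since $\nabla^p\hat F$ is locally Lipschitz, the last bound shows that it is $CWL$-Lipschitz. ∎

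**Lemma 4.** The weights (2) satisfy (6) with $\Lambda=\log N$. In a neighborhood of $x_t$, we have $\sum_{s\le t}w_{j,x_s}=1$, and $w_{j,x_s}=0$ for all $s>t$.

*Proof.* Fix $j$, drop it from the notation, and let $Z_t=\sum_{s\le t}h_s$. We have $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. Since $Z_t(x_t)\ge e>1$, the second claim follows by telescoping.

The derivatives of positive order of $y\mapsto\sqrt{1+\|y\|^2}$ are bounded independently of $d$. Hence $\|\nabla^kh_t\|\le Cr^{-k}h_t$. The same inequality holds for every nonnegative combination of the $h_t$. Now write
$$w_{x_t}=h_t\int_0^1\Theta'(Z_{t-1}+\sigma h_t)\,d\sigma .$$
The function $\Theta'$ and its derivatives vanish unless the argument is below $1$. The chain rule therefore gives
$$\|\nabla^kw_{x_t}\|\le Cr^{-k}m_t,\qquad\text{where } m_t=h_t\,\mathbf 1\{Z_{t-1}<1\}.$$

Since $h_t\le e$, we have $\sum_tm_t\le1+e$. Put $\rho_t=\|x-x_t\|/r$, so that $m_t\le e^{2-\rho_t}$. In the sum $\sum_tm_t\rho_t^i$, the terms with $\rho_t\le2\log N$ contribute at most $C\log^iN$. Each other term is at most $Ce^{-\rho_t/2}\le C/N$. This proves (6). ∎

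**Lemma 5.** One can maintain a growing network of segments between queries with the following properties.

1. Once two queries $a,b$ with $\|a-b\|<1$ have arrived, they are joined by a polygonal path of length $O(\log N)\|a-b\|$. Every point of the path is within $r_J$ of a call.
2. The total number of calls is $O(\min\{n\Gamma,\ n+\Gamma+\ell\,\Gamma\log\Gamma\})$.

*Proof.* Let $q=\lceil\log_2N\rceil$. We maintain sets $V_0,\dots,V_J$, initially empty. When $x_t$ arrives, we do the following for $j=J,J-1,\dots,0$.

- If some point of $V_j$ is within $r_j$ of $x_t$, join $x_t$ to one such point by a *parent edge*, and stop.
- Otherwise, insert $x_t$ into $V_j$. Go through the other points $y\in V_j$ with $\|x_t-y\|\le5r_j$. Add a *level-$j$ edge* from $x_t$ to $y$, unless they are already joined by a path of at most $2q$ level-$j$ edges.

The oracle is called at every query, and along every edge at spacing at most $r_J$.

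**Paths.** If $\|a-b\|\le r_J$, use the straight segment. Otherwise, choose $j$ with $r_j/2<\|a-b\|\le r_j$. Successive parent edges are created at strictly decreasing levels. Following them from $a$, we therefore reach a point $a'\in V_j$ within total length $2r_j$. Likewise we reach $b'\in V_j$ from $b$.

Since $\|a'-b'\|\le5r_j$, these two points are joined by at most $2q$ level-$j$ edges. The whole path has length at most $(4+10q)r_j\le28q\|a-b\|$.

**Calls.** Every cycle of level-$j$ edges has more than $2q+1$ edges. Suppose that there were more than $2|V_j|$ level-$j$ edges. Repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. A ball of radius $q$ in that graph would be a tree with more than $2^q\ge N$ vertices, which is impossible.

So there are at most $2|V_j|$ level-$j$ edges. The number of parent edges created at level $j$ is at most $|V_{j+1}|$ for $j<J$, and at most $n$ for $j=J$. Each edge created at level $j$ needs $O(2^{J-j})$ calls. The total is
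$$O\Big(n+\sum_{j=0}^J2^{J-j}|V_j|\Big).$$
The points of $V_j$ are more than $r_j$ apart. The queries between two successive insertions into $V_j$ thus contribute at least $r_j$ to $\ell$. Hence $|V_j|\le\min\{n,1+2^j\ell\}$, which gives the bound. ∎

**Proof of Theorem 4.** By Lemmas 2 and 5, condition (5) holds with $S=O(\log N)$. By Lemma 4, condition (6) holds with $\Lambda=\log N$. Apply Lemma 3 to the full query sequence. Since $p+1\le2p$, we have $W=O(\log^{2p}N)$, which gives the stated loss and smoothness.

By Lemma 4, near $x_t$ the function $\hat F$ equals (3) with only the anchors $x_1,\dots,x_t$. Their weights and polynomials were fixed by time $t$. Algorithm 1 therefore returns $T_{x_t}\hat F$. Lemma 5 bounds the calls. ∎

**Proof of Theorem 5.** At level $j$, let $h=d^{5/2}r_j$. Consider the $d+1$ cubic grids of side $h$ that are shifted by $\frac{ih}{d+1}(1,\dots,1)$, for $0\le i\le d$. The anchors are the centers of their cubes.

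Each coordinate of a point $x$ is at distance less than $h/(2d+2)$ from the walls of at most one grid. There are $d$ coordinates and $d+1$ grids. So $x$ lies at depth at least $h/(2d+2)$ in some cube.

For the cube with center $a$, let $\phi_a$ be a product of one-dimensional cutoffs. We take it to equal $1$ at depth at least $h/(2d+2)$, and to vanish at depth at most $h/(4d+4)$ and outside the cube. Its partial derivatives of order $k$ are at most $C(d/h)^k$, so $\|\nabla^k\phi_a\|\le C(d^{3/2}/h)^k$.

Let $\Phi=\sum_a\phi_a\ge1$. Each point lies in at most $d+1$ supports, so
$$\sum_a\|\nabla^k\phi_a\|\le Cr_j^{-k}\Phi,\qquad0\le k\le p+1 .$$
The weights $w_{j,a}=\phi_a/\Phi$ sum to one and satisfy $\sum_a\|\nabla^kw_{j,a}\|\le Cr_j^{-k}$. On the support of $w_{j,a}$, we have $\|x-a\|\le d^3r_j$. Thus (6) holds with $\Lambda=d^3$.

Define $D_{ab}$ by Lemma 2, using equally spaced calls on the segment $[a,b]$. Then $S=1$, and $D_{ab}$ depends only on $a$, $b$ and the oracle. Lemma 3 applies with $W=O(d^{3p+3})$, and $\hat F$ equals (3) everywhere.

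Evaluating $T_x\hat F$ involves at most $(d+1)^2$ segments at level $j$, each of length $O(d^3r_j)$. This takes $O(d^5\Gamma)$ calls in total. ∎

## C Theorem 6 Proof

Fix the full query sequence $x_1,\dots,x_n$. Both cases of step 2 of Algorithm 2 give
$$|\delta_{st}-F(x_t)+F(x_s)|\le2B\|x_t-x_s\|.\tag{8}$$
Each pair uses $O(\Gamma)$ calls, so the total is $O(n^2\Gamma)$.

**Lemma 6.** For $0\le j\le J$, there is a $10Bj$-Lipschitz function $u_j:\mathbb R^d\to\mathbb R$ with $|u_j|\le B\sum_{i<j}r_i$ and
$$|f_t^j-F(x_t)-u_j(x_t)|\le Br_j\qquad\text{for all }t.$$

*Proof.* Take $u_0=0$. For the inductive step, put $\eta=Br_{j-1}$ and $\varepsilon_s=f_s^{j-1}-F(x_s)$.

To define $u_j(x)$, start from $u_{j-1}(x)$. For $s=n,\dots,1$ in turn, project onto the interval with center $\varepsilon_s$ and half-width $10Bj\|x-x_s\|$. The result is built from $10Bj$-Lipschitz functions by maxima and minima, so it is $10Bj$-Lipschitz.

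Let $I(x)=[u_{j-1}(x)-\eta,\ u_{j-1}(x)+\eta]$. The inductive hypothesis gives
$$|\varepsilon_s-u_{j-1}(x)|\le\eta+10B(j-1)\|x-x_s\|,\tag{9}$$
so each of the intervals meets $I(x)$. Projecting a point of $I(x)$ onto an interval that meets $I(x)$ keeps it in $I(x)$. Hence $|u_j-u_{j-1}|\le\eta$.

At $x=x_t$, the interval with index $t$ is the single point $\varepsilon_t\in I(x_t)$. Thus $u_j(x_t)$ is obtained from $\varepsilon_t$ by the projections with $s=t-1,\dots,1$. By (8), the number $f_t^j-F(x_t)$ is obtained from $\varepsilon_t$ by the same projections, with each center moved by at most $2B\rho_s$. Here $\rho_s=\|x_t-x_s\|$.

By (9), the moved intervals also meet $I(x_t)$, so both computations stay in $I(x_t)$. There are two cases for each $s$.

- If $8B\rho_s\ge2\eta$, both versions of the interval contain $I(x_t)$. Neither projection has any effect.
- Otherwise, the two centers differ by less than $\eta/2$.

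A projection is the median of the point and the two endpoints. It is therefore $1$-Lipschitz in these three numbers, in the maximum norm. The two results differ by at most $\eta/2=Br_j$. ∎

**Lemma 7.** Let $F\in\mathcal F_1(L)$ and $\tau>0$. Suppose that $G:\mathbb R^d\to\mathbb R$ satisfies
$$|(G-F)(x)-(G-F)(y)|\le M\tau(\tau+\|x-y\|)\qquad\text{for all }x,y.\tag{10}$$
Then $|\mathcal EG-G|\le2M\tau^2$, and $\mathcal EG-F$ is $5M\tau$-Lipschitz. Moreover, $\mathcal EG(x)$ is unchanged if the affine functions in its definition are required to be minorants only on the ball of radius $25\tau$ about $x$.

*Proof.* The operator $\mathcal E$ and its local version commute with translations and with the addition of affine functions. We may therefore assume that $x=0$, $F(0)=G(0)=0$ and $\nabla F(0)=0$. Rescale so that $M=\tau=1$.

Let $\phi=G+\frac12\|\cdot\|^2$ and $s=\|y\|$. Since $L\le M/2$,
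$$\tfrac14s^2-s-1\le\phi(y)\le s^2+s+1 .$$
In particular $\phi\ge-2$, so $\operatorname{conv}\phi(0)\in[-2,0]$. This proves the first claim.

In both the local and the global supremum, it suffices to consider affine functions $\alpha+\langle g,\cdot\rangle$ with $\alpha\ge-2$. Suppose that such a function lies below $\phi$ on the ball of radius $25$. Evaluating at $0$ gives $\alpha\le0$, and evaluating at unit vectors gives $\|g\|\le5$. For $s\ge25$,
$$\alpha+\langle g,y\rangle\le5s\le\tfrac14s^2-s-1\le\phi(y).$$
The function is thus a global minorant, which proves the local formula.

The same argument shows that every subgradient of $\operatorname{conv}\phi$ at $0$ has norm at most $5$. In the original units, $\|\nabla(\mathcal EG-F)\|\le5M\tau$ at every point of differentiability. Since $\mathcal EG$ is locally Lipschitz, the Lipschitz bound follows. ∎

**Proof of Theorem 6.** Put $u=u_J$, $\kappa=10BJ=LR$ and $\tau=R/300$. Define $G$ by step 4 of Algorithm 2 at points within distance $R$ of a query, and let $G=F+u$ elsewhere. By Lemma 6,
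$$|G-F-u|\le Br_J+(\kappa+B)R+\tfrac12LR^2\le2LR^2 .$$
Since $4LR^2\le M\tau^2$ and $\kappa\le M\tau$, condition (10) holds.

Set $H=-\mathcal E(-G)$ and $\hat F=\mathcal EH$. We apply Lemma 7 twice: first to $(-F,-G)$ with parameter $\tau$, and then to $(F,H)$ with parameter $5\tau$.

**Loss.** The function $\hat F-F$ is Lipschitz with constant $25M\tau=O(BJ)$. Also
$$|\hat F-F|\le2B+2LR^2+52M\tau^2=O(B+BJ^2/\Gamma)=O(B).$$

**Smoothness.** The function $H-\frac M2\|\cdot\|^2$ is concave. Hence $\phi=H+\frac M2\|\cdot\|^2$ satisfies
$$\tfrac12\phi(x+z)+\tfrac12\phi(x-z)-M\|z\|^2\le\phi(x).$$
Replace $\phi$ by $\operatorname{conv}\phi$ on the left side. The result is a finite convex function of $x$ that lies below $\phi$, and hence below $\operatorname{conv}\phi$. So $\operatorname{conv}\phi$ satisfies the same inequality, which means that $\hat F-\frac M2\|\cdot\|^2$ is concave.

By definition, $\hat F+\frac M2\|\cdot\|^2$ is convex. A function with both properties has an $M$-Lipschitz gradient. Thus $\hat F\in\mathcal F_1(M)$.

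**Answering online.** On the ball of radius $R$ about $x_t$, the function $G$ involves only indices $s\le t$, so it is known at time $t$. By the local formula, $H$ is then known on the ball of radius $R-25\tau$. In turn, $\hat F$ is known on the ball of radius $R-150\tau=R/2$. Step 5 therefore returns the exact value and gradient of $\hat F$ at $x_t$. ∎
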